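# A Sufficient Condition for Randomly Initialized Multiplicative Updates to Find a Global Optimum of NMF with Large Inner Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convergence theorems for multiplicative updates in nonnegative matrix factorization (NMF) usually guarantee only that limit points are stationary. We give a sufficient condition under which the original updates, started from independent random components, converge up to rescaling to a global optimal solution. For fixed data and inner dimension $r$, this happens with probability at least $1-Ce^{-cr}$, and the excess error after $l$ iterations is at most $C/l$. The constants do not depend on $r$. They depend on the data and are not explicit, so the result concerns large $r$. The condition covers the I-divergence update for any data without zero rows or columns, the Euclidean and Itakura–Saito updates for positive data, and regularized problems. For almost every positive matrix, these unregularized updates converge linearly. The main tool is a Kurdyka–Łojasiewicz inequality that is uniform in $r$.

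## 1. Introduction

Nonnegative matrix factorization (NMF) approximates a nonnegative matrix by a sum of $r$ nonnegative rank-one components. Its best-known algorithms are the multiplicative updates of Lee and Seung [1,2], which Yang and Oja [3] extended to eleven families of error functions. Gillis and Glineur [4] proposed keeping the variables above a small positive constant. Takahashi, Katayama and Takeuchi [5] gave a general condition under which updates modified in this way are globally convergent; see also [6]. There, global convergence means that limit points exist and are stationary. Other stationarity results appear in [7,8], and second-order stationarity is obtained in [9] for a different multiplicative algorithm.

None of these results bounds the error at the limit, and enlarging $r$ does not obviously help. For every $r\ge2$, there are rank-two data with a non-global local minimum [10]. Factorization problems with many components are known to have convex reformulations and descent paths to an optimum [11–13], but an algorithm need not follow such a path. The closest dynamical result is due to Chizat and Bach [14]. They showed that a gradient flow with infinitely many suitably spread components has a globally optimal limit, *provided that the flow converges*. Chizat [15] proved global convergence for nondegenerate problems when the directions of the components move slowly enough relative to their weights. Multiplicative updates have no such separation of speeds.

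In this paper, we prove that for fixed data and a general class of error functions, randomly initialized multiplicative updates reach a global optimum, except with probability exponentially small in $r$. We assume neither convergence nor small steps. The key observation is that the error and its slope at any factorization are reproduced exactly by a factorization with $mn+3$ components, where $m\times n$ is the size of the data. Kurdyka's inequality [16] therefore holds uniformly in $r$, even for infinitely many components. This supplies the convergence that is assumed in [14]. It also gives an error threshold, independent of $r$, below which every run converges to an optimum.

We borrow three ideas. The unbounded growth of favorably directed components is the mechanism of [14]. The passage from Kurdyka's inequality to finite length is standard [17]. Scaled or reparametrized versions of that inequality are used near the boundary of the orthant in [18,19].

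Our constants are not explicit, and the required $r$ may be much larger than $\min\{m,n\}$. We give no guarantee for a prescribed small $r$.

## 2. NMF and Multiplicative Updates

Let $X\in\mathbb R_+^{m\times n}$ have no zero row or column. For $W\in\mathbb R_+^{m\times r}$ and $H\in\mathbb R_+^{r\times n}$, let $w_k$ be the $k$-th column of $W$ and $h_k^T$ the $k$-th row of $H$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. We consider the problem

$$
\begin{array}{ll}
\text{minimize} & D(W,H)=F(WH)+\lambda\sum_{k=1}^r\|w_k\|\|h_k\|\\
\text{subject to} & W\ge O,\ H\ge O,
\end{array}\tag{1}
$$

where $\lambda\ge0$ and $F(Y)=\sum_{ij}f_{ij}(Y_{ij})$. Each $f_{ij}:(0,\infty)\to[0,\infty)$ is continuously differentiable, and $f_{ij}(0)$ denotes its possibly infinite limit at zero. Let $D^*$ be the infimum of $D$ over all feasible points **and all inner dimensions**.

Ordinary NMF is the case $\lambda=0$. To *balance* $(W,H)$ means to rescale each pair so that $\|w_k\|=\|h_k\|$, leaving $w_kh_k^T$ unchanged. For balanced factors, the penalty equals the Tikhonov penalty $\frac\lambda2(\|W\|^2+\|H\|^2)$.

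Split the derivative as $f_{ij}'=Q_{ij}-P_{ij}$ with nonnegative functions $P_{ij}$ and $Q_{ij}$. Let $P(Y)$ and $Q(Y)$ be the matrices with entries $P_{ij}(Y_{ij})$ and $Q_{ij}(Y_{ij})$. The multiplicative update with exponent $\eta>0$ is

$$
W_{ik}\leftarrow W_{ik}\left(\frac{(P(WH)H^T)_{ik}}{(Q(WH)H^T)_{ik}+\lambda W_{ik}\|h_k\|/\|w_k\|}\right)^{\eta},\tag{2}
$$

$$
H_{kj}\leftarrow H_{kj}\left(\frac{(W^TP(WH))_{kj}}{(W^TQ(WH))_{kj}+\lambda H_{kj}\|w_k\|/\|h_k\|}\right)^{\eta},\tag{3}
$$

where (3) uses the new $W$. The result of $l$ iterations is denoted by $(W^{(l)},H^{(l)})$. The *modified* update [4,5] replaces each new entry by its maximum with a constant $\epsilon>0$.

For $\lambda=0$, the choices in Table 1 give the corresponding updates of [3]. The first two are those of Lee and Seung.

**Table 1.** Error functions covered directly. Here $x=X_{ij}$, $\eta=1/(u-v)$, and $\omega(y)=\alpha(\alpha-1)y^{\alpha-2}+\beta(1-\beta)y^{\beta-2}$. Parameters follow [3,5].

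| Error function | $Q_{ij}(y)$ | $P_{ij}(y)$ | $(u,v)$ | Zeros in $X$ allowed |
|---|---|---|---|---|
| Euclidean distance | $y$ | $x$ | $(2,1)$ | if $\lambda>0$ |
| I-divergence | $1$ | $x/y$ | $(1,0)$ | yes |
| Itakura–Saito divergence | $1/y$ | $x/y^2$ | $(1,-1)$ | no |
| $\alpha$-divergence, $\alpha\ge1$ | $1/\alpha$ | $(x/y)^\alpha/\alpha$ | $(1,1-\alpha)$ | yes |
| $\beta$-divergence, $-1\le\beta\le0$ | $y^\beta$ | $xy^{\beta-1}$ | $(1,\beta)$ | no |
| Log-Quad cost | $1+2y$ | $x/y+2x$ | $(2,0)$ | yes |
| $\alpha\beta$-Bregman, $\alpha\ge1$, $0<\beta<1$ | $y\omega(y)$ | $x\omega(y)$ | $(\alpha,\beta-1)$ | no |

## 3. Global Optimality of Randomly Initialized Update Rules

The *direction* of a pair $(w,h)$ of positive vectors is $(w/\|w\|,h/\|h\|)$. Let $\Theta$ be the set of all directions. A random pair is *spread* if its direction lies in every nonempty open subset of $\Theta$ with positive probability. We use the following assumptions.

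**Assumption 1** Every $Q_{ij}$ is positive. Every $P_{ij}$ is positive or identically zero, and each row and column contains a positive one. There are numbers $u\ge1\ge v$ with $\eta=1/(u-v)$ such that $y^{1-u}Q_{ij}(y)$ is nonincreasing and $y^{1-v}P_{ij}(y)$ is nondecreasing. If $\lambda>0$, then $u\ge2$.

**Assumption 2** For every $c_0$, each set $I_{ij}=\{y>0: f_{ij}(y)\le c_0\}$ is bounded, and $P_{ij}$ and $Q_{ij}$ are Lipschitz on it. Moreover, one of the following holds for all $c_0,i,j$:

- (a) $Q_{ij}$ is bounded away from zero on $I_{ij}$;
- (b) $v=1$ and $P_{ij}$ is bounded away from zero on $I_{ij}$;
- (c) $v=1$ and $\lambda>0$.

**Assumption 3** Each $f_{ij}$ is definable in the real exponential field. This holds for any finite formula built from arithmetic operations, real powers and logarithms. Moreover, either all $f_{ij}$ are convex, or $\lambda=0$ and
$$f_{ij}'(y)=\omega_{ij}(y)(y-X_{ij}),$$
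where each $\omega_{ij}$ has a positive lower bound on every bounded subset of $(0,\infty)$.

**Assumption 4** The pairs $(\sqrt r\,w_k^{(0)},\sqrt r\,h_k^{(0)})$, $k=1,\dots,r$, are independent copies of a spread random pair $(w,h)$ of positive vectors. Its law $\mu$ does not depend on $r$, and $\|w\|\|h\|$ is bounded.

Assumption 4 holds if all initial entries are independent and uniform on $(0,r^{-1/2})$. For the two updates of Lee and Seung, the first step removes the initial scale from all the products $w_kh_k^T$, so the interval $(0,1)$ can be used as well.

In the following theorems, $C$ and $c$ are positive constants that depend on the data, the update rule and $\mu$, but not on $r$, $l$ or $\epsilon$. The first theorem is our main result.

**Theorem 1** Under Assumptions 1–4, the following holds with probability at least $1-Ce^{-cr}$. The sequence generated by (2) and (3) satisfies
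$$D(W^{(l)},H^{(l)})\le D^*+C/l\qquad(l\ge1),$$
and its balanced version converges to a global optimal solution of (1). If $\|w\|\|h\|$ is only assumed to have finite mean, the same conclusions hold with probability tending to one as $r\to\infty$.

**Theorem 2** There is a Lebesgue null set $\mathcal N\subset\mathbb R^{m\times n}$, depending only on $m$ and $n$, with the following property. Suppose that Assumptions 1–4 hold, $\lambda=0$, and $X\notin\mathcal N$ is positive. Suppose also that each $f_{ij}$ is $C^2$ near $X_{ij}$, with $f_{ij}'(X_{ij})=0<f_{ij}''(X_{ij})$. Then, with probability at least $1-Ce^{-cr}$,
$$\|W^{(l)}H^{(l)}-X\|\le Ce^{-cl}\qquad(l\ge0),$$
and $(W^{(l)},H^{(l)})$ converges, without balancing, to a pair of positive matrices.

**Theorem 3** Under Assumptions 1–4, the following holds with probability at least $1-Ce^{-cr}$. For all sufficiently small $\epsilon>0$, depending on the initial point, the modified update satisfies
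$$\lim_{l\to\infty}D(W^{(l)},H^{(l)})\le D^*+Cr^{1/4}\epsilon^{1/2}.$$
Under the hypotheses of Theorem 2, with the same form of probability bound, the modified and original sequences coincide for all sufficiently small $\epsilon$.

The proofs are given in Sections 4 and 5.

We now apply these results to the rules in [3]. For $\lambda=0$, the formulas in Table 1 show that every row satisfies Assumptions 1–3, subject to the last column. Euclidean distance satisfies (b). In the other rows, $f_{ij}(y)\to\infty$ as $y\to\infty$, and also as $y\to0$ when $X_{ij}>0$, which gives (a). All rows satisfy the second-derivative condition of Theorem 2. The convex error functions also admit $\lambda>0$ after $u$ is raised to at least 2. Euclidean distance then satisfies (c).

The Kullback–Leibler rule, the $\gamma$-divergence rule with $-1<\gamma<0$, and the Rényi rule of order greater than one are covered indirectly. They differ from the I-, $\beta$- and $\alpha$-divergence rules, respectively, by a factor common to all entries. By homogeneity, the iterates agree up to positive scalars. Hence, with the same probability and the same restrictions on $X$, their normalized products converge to $X/\sum_{ij}X_{ij}$. Thus ten of the eleven families are covered, in the stated parameter ranges. Dual I-divergence is not covered.

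A shift widens these ranges. If $x$ and $y$ are replaced by $x+\kappa$ and $y+\kappa$ with $\kappa>0$, the monotonicity in Assumption 1 is preserved, and $P_{ij},Q_{ij}$ become positive and smooth on $[0,\infty)$. The theorems then allow zeros in $X$ (except in Theorem 2), every $\alpha$-divergence with $\alpha\ne0$, and every $\beta$-divergence with $\beta\ge-1$.

For the error functions of Table 1 with $\lambda=0$ and $r\ge\min\{m,n\}$, an optimal solution can be written down by hand, and the content of Theorem 1 is that the iteration finds one. For $\lambda>0$, the class contains problems that are hard even with unrestricted $r$. Given a real matrix $M$ with a positive entry in every row and column, take
$$f_{ij}(y)=\tfrac12(y-M_{ij})^2,\quad P_{ij}=\max(M_{ij},0),\quad Q_{ij}(y)=y+\max(-M_{ij},0).$$
Assumptions 1–3 hold with $(u,v)=(2,1)$. Here $D^*<\|M\|^2/2$ if and only if $w^TMh>\lambda$ for some nonnegative unit vectors $w,h$. This is the rank-one nonnegative factorization problem, which is NP-hard [4].

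## 4. Proof of Theorem 1

We treat finitely and infinitely many components together. An *ensemble* is a random pair $(w,h)$ of positive vectors with $\mathbb E\|w\|\|h\|<\infty$. Its product and its error are
$$Y=\mathbb E[wh^T],\qquad D=F(Y)+\lambda\,\mathbb E\|w\|\|h\|.$$
A *$W$-step* replaces $w_i$ by $w_i^+=w_ig_i$, where
$$
p_i=(P(Y)h)_i,\qquad q_i=(Q(Y)h)_i+\lambda w_i\frac{\|h\|}{\|w\|},\qquad g_i=(p_i/q_i)^\eta .
$$
The factor $g_i$ is positive and depends only on $Y$ and the direction. It is at most $\max_j(P(Y)_{ij}/Q(Y)_{ij})^\eta$, so the result is again an ensemble. An *$H$-step* is defined symmetrically, and the two steps alternate.

The iteration (2)–(3) is the special case in which $(w,h)$ is uniform on the $r$ pairs $(\sqrt r\,w_k,\sqrt r\,h_k)$.

For fixed $Y$, define
$$a_Y=w^TP(Y)h,\qquad b_Y=w^TQ(Y)h+\lambda\|w\|\|h\|,\qquad V_Y=b_Y-a_Y .$$
Then $\partial V_Y/\partial w_i=q_i-p_i$ and $V_Y=\sum_iw_i(q_i-p_i)$. The squared slope of the ensemble is $S=\mathbb E\,s_Y(w,h)$, where
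$$
s_Y(w,h)=\frac1{\|h\|}\sum_iw_i\Big(\frac{\partial V_Y}{\partial w_i}\Big)^2+\frac1{\|w\|}\sum_jh_j\Big(\frac{\partial V_Y}{\partial h_j}\Big)^2 .
$$
Each of $a_Y,b_Y,V_Y,s_Y$ is positively homogeneous of degree one in $w$ and in $h$.

We write $Y_t,D_t,S_t$ for the values after $t$ steps, $Z_t$ for the random matrix $wh^T$ after $t$ steps, and $\Delta_t=D_t-D_{t+1}$. We will establish three statements.

1. (Finite length) For every ensemble, $\sum_t\|Y_{t+1}-Y_t\|<\infty$.
2. (Optimality) For a spread ensemble, $\lim_tD_t\le D^*$.
3. (Sampling) A large random sample follows its ensemble for any fixed number of steps.

Fix a level $c_0$. By Assumption 2, every ensemble with $D\le c_0$ satisfies
$$
\mathbb E\|w\|\|h\|\le\sum_{ij}Y_{ij}\le C,\qquad p_i+q_i\le C\|h\|,\qquad a_Y+b_Y\ge c\|w\|\|h\|.\tag{4}
$$
In (4) and in Lemma 1, constants depend on $c_0$ and the problem, but not on the ensemble.

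### 4.1. Finite length

**Lemma 1** If $D_0\le c_0$, then $\Delta_t\ge0$ for all $t$, and
$$\|Y_{t+1}-Y_t\|\le\mathbb E\|Z_{t+1}-Z_t\|\le C\sqrt{\Delta_t},\tag{5}$$
$$S_{t+1}\le C(\Delta_t+\Delta_{t+1}).\tag{6}$$

**Proof** By symmetry, consider a $W$-step, and put $\Delta=D-D^+$. Let $L_s(g)=\int_1^gz^{s-1}dz$. This is nondecreasing in $s$. Also, $L_u$ is convex and $L_v$ is concave. Assumption 1 gives, for all $y,g>0$,
$$f_{ij}(yg)-f_{ij}(y)\le yQ_{ij}(y)L_u(g)-yP_{ij}(y)L_v(g).$$
The ratio $Y_{ij}^+/Y_{ij}$ is the mean of $g_i$ with weight $w_ih_j/Y_{ij}$, so Jensen's inequality applies to the right-hand side. If $\lambda>0$, we also use
$$\|w^+\|-\|w\|\le\frac{\|w^+\|^2-\|w\|^2}{2\|w\|}=\sum_i\frac{w_i^2}{\|w\|}L_2(g_i)\le\sum_i\frac{w_i^2}{\|w\|}L_u(g_i).$$
Together these give an auxiliary function of the type used in [3]:
$$D^+-D\le\mathbb E\sum_iw_i\big[q_iL_u(g_i)-p_iL_v(g_i)\big].\tag{7}$$
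All terms are integrable, because $g_i$ is bounded, $p_i=q_ig_i^{u-v}$, and $g^{u-v}L_v(g)$ is bounded near zero.

The bracket in (7) equals $-q_i\chi(g_i)$, where
$$\chi(g)=g^{u-v}L_v(g)-L_u(g),\qquad \chi'(g)=(u-v)g^{u-v-1}L_v(g).$$
Thus $\chi$ decreases on $(0,1)$, increases on $(1,\infty)$, and has $\chi(1)=0<\chi''(1)$. In particular, $\Delta\ge0$, and on every bounded interval $\chi(g)$ is at least a positive multiple of $(g-1)^2$.

In case (a) of Assumption 2, the $g_i$ are uniformly bounded. In cases (b) and (c), $v=1$ and $\chi(g)/g^u\to1-1/u>0$ as $g\to\infty$. Since $p_i+q_i=q_i(1+g_i^{u-v})$, in every case
$$
\Delta\ge c\,\mathbb E\sum_iw_i(p_i+q_i)\frac{(g_i-1)^2}{1+g_i}
=c\,\mathbb E\sum_i\frac{p_i+q_i}{w_i+w_i^+}(w_i^+-w_i)^2.\tag{8}
$$

We draw two consequences. First, $|p_i-q_i|/(p_i+q_i)\le C|g_i-1|/(g_i+1)$, so (4) and (8) give
$$\mathbb E\,\frac1{\|h\|}\sum_i(w_i+w_i^+)(q_i-p_i)^2\le C\Delta.\tag{9}$$
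Second, $p_i+q_i\ge c\|h\|$ in cases (a) and (b). In case (c) we have $u-v\ge1$, and hence
$$p_i+q_i\ge\tfrac12q_i(1+g_i)\ge\frac{\lambda\|h\|(w_i+w_i^+)}{2\|w\|}.$$
In every case, (8) therefore gives
$$\mathbb E\,\frac{\|h\|\|w^+-w\|^2}{\|w\|+\|w^+\|}\le C\Delta.\tag{10}$$
By (4), (10) and the Cauchy–Schwarz inequality, $\mathbb E\|w^+-w\|\|h\|\le C\sqrt\Delta$. This proves (5).

By (9), the $w$-part of $S$ *before* the step is at most $C\Delta$. During the step, $\partial V_Y/\partial w_i$ changes by at most
$$C\|h\|\left(\|Y^+-Y\|+\frac{\|w^+-w\|}{\|w\|+\|w^+\|}\right).$$
The first term accounts for $P$ and $Q$, and the second for $w/\|w\|$. By (4), (5), (9) and (10), the $w$-part of $S$ *after* the step is also at most $C\Delta$. At time $t+1$, one factor has just been updated and the other is about to be. This proves (6). □

We use the following theorem of Kurdyka [16, Theorem 1]. Let $\Psi$ be a positive differentiable function on a bounded open set, definable in an o-minimal structure. Then there are $\delta>0$ and a positive, increasing, definable $C^1$ function $\varphi$ such that
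$$\varphi'(\Psi)\|\nabla\Psi\|\ge1\quad\text{wherever }\Psi<\delta.$$
The real exponential field is o-minimal [20]. By subtracting its limit at zero, we may assume that $\varphi$ is continuous on $[0,\delta]$ with $\varphi(0)=0$. We may also assume that $\varphi$ is concave. Indeed, $\varphi'$ is monotone once $\delta$ is small, and if it is nondecreasing we replace $\varphi$ by a linear function.

**Lemma 2** For all real $c_0$ and $d$, there are $\delta>0$ and a concave $\varphi$ as above such that every ensemble with $D\le c_0$ and $d<D<d+\delta$ satisfies
$$\varphi'(D-d)\sqrt S\ge1,\qquad\text{and hence}\qquad D-d\le\varphi(\delta)\sqrt S.\tag{11}$$

**Proof** Fix an ensemble with product $Y$, and consider the integrable random vector
$$\big(wh^T,\ \|w\|\|h\|,\ s_Y(w,h)\big)\in\mathbb R^{mn+2}.$$
The mean of an integrable random vector lies in the convex hull of its range. By Carathéodory's theorem, this mean is a convex combination of $N=mn+3$ values. Repeating values if necessary, we take all weights positive.

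By homogeneity, we can absorb the weights into the pairs and then balance them. This yields positive balanced matrices $(W,H)$ with inner dimension $N$ and **the same $Y$, $D$ and $S$** as the ensemble. By (4), $\|w_k\|=\|h_k\|\le R$ for a constant $R$ that does not depend on the ensemble.

Let $\Phi$ be the error (1) with inner dimension $N$, written as a function of the variables $\sqrt{W_{ik}}$ and $\sqrt{H_{kj}}$ on the cube $(0,\sqrt R+1)^{N(m+n)}$. It is definable and $C^1$. The derivative of (1) with respect to $W_{ik}$ is $\partial V_Y/\partial w_i$ at $(w_k,h_k)$, and similarly for $H_{kj}$. At the point just constructed,
$$\|\nabla\Phi\|^2=4\sum_{k=1}^N\|w_k\|\,s_Y(w_k,h_k)\le4RS.\tag{12}$$
Apply Kurdyka's theorem to $\Phi-d$ on the part of the cube where it is positive, and multiply $\varphi$ by $2\sqrt R$. This gives the first inequality in (11). The second follows from $z\varphi'(z)\le\varphi(z)\le\varphi(\delta)$. □

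**Lemma 3** For every ensemble, $\sum_t\mathbb E\|Z_{t+1}-Z_t\|<\infty$ and $S_t\to0$.

**Proof** Take $c_0=D_0$ and $d=\lim_tD_t$. Put $e_t=D_t-d$ and $\rho_t=\sqrt{\Delta_t}$. By Lemma 1, it suffices to show that $\sum_t\rho_t<\infty$. This is clear if some $e_t$ is zero. Otherwise, concavity, (6) and (11) give, for large $t$,
$$\rho_{t+1}^2\le C(\rho_t+\rho_{t+1})\big(\varphi(e_{t+1})-\varphi(e_{t+2})\big).$$
By the inequality of arithmetic and geometric means,
$$\rho_{t+1}\le\tfrac14(\rho_t+\rho_{t+1})+C\big(\varphi(e_{t+1})-\varphi(e_{t+2})\big).$$
Summing over $t$ bounds the partial sums of $\rho_t$. □

### 4.2. Optimality

We next examine the action of one step on a single pair, with $Y$ held fixed.

**Lemma 4** Fix a positive matrix $Y$.

1. A step induces a continuous map of $\Theta$ onto $\Theta$.
2. Let $a,b$ be the values of $a_Y,b_Y$ before the step, and $a^+,b^+$ their values after it, for the same $Y$. Then $b^+/a^+\le b/a$ and $a^+\ge a(a/b)^\eta$.

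**Proof** Consider a $W$-step. For the first claim, continuity is clear. Fix a unit vector $h$. A unit vector $w$ is sent to $(\psi_i(w_i))_i$, where
$$\psi_i(z)=z\left(\frac{p_i}{(Q(Y)h)_i+\lambda z}\right)^\eta .$$
If $\lambda>0$, then $\eta\le1$. So in all cases $\psi_i$ is an increasing homeomorphism from $(0,\infty)$ onto an interval $(0,\ell_i)$ with $\ell_i\le\infty$.

Given a positive target vector $\bar w$, put $w_i(\tau)=\psi_i^{-1}(\tau\bar w_i)$ for $0<\tau<\min_i\ell_i/\bar w_i$. The norm of $w(\tau)$ increases continuously from $0$ to $\infty$, so it equals one for some $\tau$. That unit vector is sent to a multiple of $\bar w$.

For the second claim, put $x_i=p_i/q_i$ and $\pi_i=w_iq_i/b$. Then $\sum_i\pi_i=1$, and
$$\xi:=\Big(\sum_i\pi_ix_i^{1+\eta}\Big)^{1/(1+\eta)}\ge\sum_i\pi_ix_i=a/b.$$
Therefore $a^+=b\xi^{1+\eta}\ge a(a/b)^\eta$.

The step multiplies $w^TQ(Y)h$ by a weighted arithmetic mean of the $g_i$. It multiplies $\lambda\|w\|\|h\|$ by a weighted quadratic mean of the $g_i$. Since $u\ge1$, and $u\ge2$ when $\lambda>0$, each mean that occurs is at most the corresponding power mean of order $u$. Concavity of $z^{1/u}$ now gives
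$$b^+\le b\Big(\sum_i\pi_ig_i^u\Big)^{1/u}\le b\xi^\eta .$$
The last inequality uses $u\eta\le1+\eta$, which is equivalent to $v\le1$. Hence $b^+/a^+\le1/\xi\le b/a$. □

**Lemma 5** If the initial ensemble is spread, then $\lim_tD_t\le D^*$.

**Proof** By Lemma 3 and Assumption 2, the matrices $Y_t$, $P(Y_t)$ and $Q(Y_t)$ converge. Let $V_\infty$ be the limit of $V_{Y_t}$. We first claim that
$$V_\infty(w,h)\ge0\qquad\text{for all }w,h\ge0.\tag{13}$$

Suppose not. By continuity, there are a direction in $\Theta$ and $\zeta\in(0,1/2)$ such that $b_{Y_t}/a_{Y_t}<1-2\zeta$ at that direction for all large $t$.

Consider any pair with $b_{Y_t}\le a_{Y_t}$. By (4), it satisfies $\|w\|\|h\|\le Ca_{Y_t}$. Replacing $Y_t$ by $Y_{t+1}$ therefore changes each of $a$ and $b$ by at most $\tau_ta_{Y_t}$, where $\tau_t=C\|Y_{t+1}-Y_t\|$. If $\tau_t\le1/2$, this increases $b/a$ by at most $4\tau_t$.

By Lemma 3, we can choose a large $T$ with $4\sum_{t\ge T}\tau_t<\zeta$. The directions satisfying $b_{Y_T}/a_{Y_T}<1-2\zeta$ form a nonempty open set. By Lemma 4(1), the ensemble is still spread at time $T$, so it lies in this set with positive probability.

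Follow a pair in this event, and let $a_t,b_t$ be its values at time $t$. Lemma 4(2) and induction give, for all $t\ge T$,
$$b_t/a_t\le1-\zeta,\qquad a_{t+1}\ge(1-\tau_t)(1-\zeta)^{-\eta}a_t .$$
Thus $a_t\to\infty$ with positive probability, and Fatou's lemma gives $\mathbb Ea_t\to\infty$. But $\mathbb Ea_t=\langle P(Y_t),Y_t\rangle$ is bounded. This contradiction proves (13).

Next, the Cauchy–Schwarz inequality, (4) and Lemma 3 give
$$|\mathbb EV_{Y_t}|\le C\sqrt{S_t}\to0,\tag{14}$$
where the expectation is over the ensemble at time $t$.

If $F$ is convex, then every feasible $(W',H')$, of any inner dimension, satisfies
$$
\begin{aligned}
D(W',H')&\ge F(Y_t)+\langle\nabla F(Y_t),W'H'-Y_t\rangle+\lambda\sum_k\|w_k'\|\|h_k'\|\\
&=D_t-\mathbb EV_{Y_t}+\sum_kV_{Y_t}(w_k',h_k').
\end{aligned}
$$
Letting $t\to\infty$ and using (13) and (14) proves the lemma in this case.

In the other case of Assumption 3, $\lambda=0$, and (13) says that $\lim_t\nabla F(Y_t)$ is entrywise nonnegative. We have
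$$c\|Y_t-X\|^2\le\langle\nabla F(Y_t),Y_t-X\rangle=\mathbb EV_{Y_t}-\langle\nabla F(Y_t),X\rangle,$$
and the right-hand side has a nonpositive limit. Hence $Y_t\to X$. Since $X$ minimizes $F$, the lemma follows. □

### 4.3. Sampling and completion of the proof

Let $Y_t$ and $D_t$ now refer to the ensemble with initial law $\mu$. Let $\widehat Y_t$ and $\widehat D_t$ refer to the actual run with $r$ random components.

**Lemma 6** Fix $T$ and $\zeta>0$. There are $C,c>0$, independent of $r$, such that with probability at least $1-Ce^{-cr}$,
$$|\widehat D_t-D_t|<\zeta\qquad(0\le t\le T).$$
If $\|w\|\|h\|$ only has finite mean, this probability tends to one as $r\to\infty$.

**Proof** Evolve a reference copy of each of the $r$ initial pairs using the deterministic matrices $Y_t$ in place of $\widehat Y_t$. The reference copies are independent and have the law of the ensemble. For $t\le T$, their entries of $wh^T$ and their values of $\|w\|\|h\|$ are bounded and have positive means.

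Fix $\tau>0$. By Hoeffding's inequality, with probability at least $1-Ce^{-cr}$, all these $(T+1)(mn+1)$ sample averages are within a factor $e^\tau$ of their means. Under the finite-mean hypothesis, the law of large numbers shows that the probability tends to one. We work on this event.

Let $\theta_t$ be the largest absolute difference between the logarithms of corresponding coordinates of an actual pair and its reference copy. Then $\theta_0=0$. Each entry of $\widehat Y_t$ is within a factor $e^{\tau+2\theta_t}$ of the entry of $Y_t$, and the same holds for the mean of $\|w\|\|h\|$.

The functions $Q_{ij}$ and the nonzero $P_{ij}$ are positive and Lipschitz on compact subintervals of $(0,\infty)$. As long as $\tau+2\theta_t\le1$, their actual and reference values therefore differ by a factor of at most $e^{C(\tau+\theta_t)}$. A bound of the same form holds for $p_i$ and $q_i$, which are sums of nonnegative terms. Thus
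$$\theta_{t+1}\le C(\tau+\theta_t).$$
For sufficiently small $\tau$, induction gives $\theta_t\le C'\tau$ for $t\le T$, with $C'$ independent of $r$ and $\tau$. Continuity of $F$ proves the lemma. □

**Proof of Theorem 1** Put $c_0=D_0+1$, and take $\delta$ from Lemma 2 with $d=D^*$. By Lemma 5, there is $T$ with $D_T<D^*+\delta/2$. By Lemma 6, the event
$$\widehat D_0\le c_0,\qquad\widehat D_T<D^*+\delta\tag{15}$$
has the probability stated in the theorem. None of $c_0$, $\delta$ and $T$ depends on $r$.

On this event, $e_t=\widehat D_t-D^*$ lies in $[0,\delta)$ for $t\ge T$. The actual run is itself an ensemble, so (6) and (11) give
$$e_{t+2}^2\le e_{t+1}^2\le K(e_t-e_{t+2})\qquad(t\ge T),$$
with $K$ independent of $r$. If $e_{t+2}>0$, it follows that
$$\frac1{e_{t+2}}-\frac1{e_t}\ge\frac1{K+e_{t+2}}\ge\frac1{K+\delta}.$$
Together with $e_t\le c_0$, this gives $e_{2l}\le C/l$ for all $l\ge1$.

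Finally, Lemma 3 applied to the actual run shows that every matrix $w_kh_k^T$ converges. A balanced nonnegative pair is a continuous function of its product, including at zero. Hence the balanced factors converge, and their limit has error $D^*$. □

## 5. Proofs of Theorems 2 and 3

**Proof of Theorem 2** Let $N=mn+3$. For each zero pattern of a pair $(W,H)$ with inner dimension $N$, regard $WH$ as a polynomial map of the positive entries. Let $\mathcal N$ be the union of the sets of critical values of these finitely many maps. It is null by Sard's theorem.

We claim that there is $c>0$ such that every ensemble with $Y$ sufficiently close to $X$ satisfies
$$S\ge c\|\nabla F(Y)\|^2.\tag{16}$$
Otherwise, the reduction in Lemma 2 gives a sequence of balanced factorizations with inner dimension $N$ along which $Y\to X$, $\nabla F(Y)\neq O$ and $S/\|\nabla F(Y)\|^2\to0$.

Pass to a subsequence on which the factors converge to $(W^*,H^*)$ and $\nabla F(Y)/\|\nabla F(Y)\|$ converges to a matrix $\Gamma\ne O$. By (12),
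$$W^*_{ik}\,(\Gamma H^{*T})_{ik}^2=0,\qquad H^*_{kj}\,(W^{*T}\Gamma)_{kj}^2=0\qquad\text{for all }i,j,k.$$
Thus $\Gamma$ is orthogonal to the image of the differential at $(W^*,H^*)$ of the map associated with its zero pattern. Since $W^*H^*=X$, this contradicts $X\notin\mathcal N$ and proves (16).

By Assumption 3, $f_{ij}$ is monotone on each side of its unique minimizer $X_{ij}$. A small value of $D-D^*$ therefore forces $Y$ to be close to $X$. Near $X$, the quantities $D-D^*$, $\|Y-X\|^2$ and $\|\nabla F(Y)\|^2$ are comparable.

Choose $\delta$ in (15) small enough for these facts to apply, and choose $T$ accordingly. On that event, (6) and (16) give
$$e_{t+2}\le e_{t+1}\le K(e_t-e_{t+2})\qquad(t\ge T).$$
Hence $e_t$ and $\|\widehat Y_t-X\|$ decay geometrically, with constants independent of $r$.

Since $P(X)=Q(X)$ is positive, every multiplicative factor $g$ at a late step $t$ satisfies $|\log g|\le C\|\widehat Y_t-X\|$. These bounds are summable, so every entry of $W$ and $H$ has a finite positive limit. □

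**Proof of Theorem 3** Fix an initial point in the event (15). For small $\epsilon$, the first $T$ modified steps coincide with the original ones.

For finitely many components, (7) holds for arbitrary positive factors $g_i$. Its right-hand side is strictly convex in these factors and vanishes when they all equal one. The modified step minimizes it subject to the lower bound $\epsilon$. Thus a modified step strictly decreases $D$ unless it leaves the point unchanged.

The entries stay at least $\epsilon$ and the product stays bounded, so the sequence has a limit point $(W,H)$. As in [5], continuity implies that an iteration from this point does not decrease $D$. The point is therefore fixed by both steps. Consequently, all partial derivatives of $D$ are nonnegative there, and they vanish at entries greater than $\epsilon$.

Put $Y=WH$. By (4) and the identity $V_Y=\sum_iw_i(q_i-p_i)$, we have $0\le V_Y(w_k,h_k)\le C\epsilon\|h_k\|$. By symmetry, $V_Y(w_k,h_k)\le C\epsilon\|w_k\|$. Because the partial derivatives are nonnegative, (4) also gives $s_Y(w_k,h_k)\le CV_Y(w_k,h_k)$. Therefore
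$$S=\sum_ks_Y(w_k,h_k)\le C\epsilon\sum_k\sqrt{\|w_k\|\|h_k\|}\le C\epsilon\sqrt r.$$
The error at $(W,H)$ is at most $c_0$ and less than $D^*+\delta$. So (11) yields $D(W,H)-D^*\le Cr^{1/4}\epsilon^{1/2}$.

On the event of Theorem 2, the entries of the original sequence have a positive lower bound. The modification has no effect when $\epsilon$ is below that bound. □

## 6. Conclusion

Under Assumptions 1–4, multiplicative updates for fixed data converge, after balancing, to a global optimum, except with probability exponentially small in the inner dimension. The bound on the convergence rate does not depend on that dimension, and the modified updates inherit the guarantee up to an error that vanishes with $\epsilon$. The proof rests on reducing an arbitrary ensemble to $mn+3$ components with the same error and slope. It gives no explicit bound on the required inner dimension. Finding such a bound remains open here, as do the cases excluded in Section 3, notably the unregularized Euclidean update on data with zero entries.
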